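\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title[Mexican Needlets at Finite Resolution]{Minimax Tail Index Estimation
by Mexican Needlet Energies at Finite Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how precisely the spectral index of a Gaussian isotropic
spherical field can be estimated from Mexican needlet energies, when the
angular power spectrum is a power law up to a multipole $L$ and is only known
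to be nonincreasing beyond it. The needlets have a common order $p$, with $4p$
above the range of the index, and both $p$ and the number of scales are at
most a power of $\log L$. With at most $n$ scales per unit of log-scale, every
estimator has maximal mean square error at least a constant times
$L^{-2}(1+\sqrt p/n)(1+\log L/(n+p))$. Geometric scales with ratio
$1<B\le e$ attain this bound. For fixed $p$ and $B$, Mexican needlets therefore
lose a factor $\log L$ against standard needlets. For fixed $B$ and a freely
chosen base scale, the best order is $p\sim(0.397\ldots)\log L$. It reduces
the loss to $\sqrt{\log L}$, and we find the exact minimax constant.
\end{abstract}

\maketitle

\section{Introduction}

Our purpose is to find out how far the Mexican needlet estimates of the
\emph{spectral index} of an isotropic Gaussian field on $\mathbb S^2$ can be
improved, by changing the estimator or by tuning the needlets. These estimates
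were introduced by Durastanti and Lan \cite{DL}. They rest on the nearly tight
frames of Geller and Mayeli \cite{GM}, with weight function
$f_p(x)=x^{2p}e^{-x^2}$, and they use the data through the energies
\[
\sum_{l\ge1}f_p^2(l/B^j)(2l+1)\widehat C_l ,
\]
where $\widehat C_l$ is the empirical angular power spectrum. Mexican needlets
are attractive in the analysis of the Cosmic Microwave Background because of
their concentration in real space; see \cite{Sco} and, for background,
\cite{MP}.

Let $L$ be the highest available multipole. Whittle estimates based on
spherical harmonics \cite{DLM1}, or on the standard needlets of \cite{NPW}
(see \cite{DLM2}), have asymptotic variance of order $L^{-2}$. In \cite{DL}
the top level is fixed by $B^{J_L}=L/B$, and the limiting variance is found to
be smaller than for standard needlets when $4p$ exceeds the spectral index.
This leads to a plug-in procedure which prefers Mexican needlets in that case.
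The leading factor of the variance decays like $p^{-1/2}$, which suggests that
further gains are available.

However, $f_p$ has unbounded support. Every energy involves multipoles above
$L$, and their share grows with $p$. In \cite{DL} the spectrum is fixed and
follows the model at all high frequencies, so these multipoles count as
information. We consider instead the situation where the power law is trusted
only up to $L$, as happens when damping or the instrument alters the smaller
scales. The estimates of \cite{DLM1,DLM2} are unaffected, since they do not
involve any $l>L$.

In this framework we compute the minimax risk over \emph{all} functions of the
energies. We assume that $4p$ exceeds the largest admissible index, and that
$p$ and the number of scales are at most a power of $\log L$. For arbitrary
scales, at most $n$ of which lie in any interval $[s,es)$, Theorem
\ref{th:rate} bounds the risk from below by a constant times
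\begin{equation}\label{rate}
r_L(p,n):=\frac1{L^2}\Big(1+\frac{\sqrt p}{n}\Big)\Big(1+\frac{\log L}{n+p}\Big).
\end{equation}
It also shows that geometric scales with ratio $1<B\le e$ attain this order.
For fixed $p$ and $B$ the risk is thus of order $L^{-2}\log L$, and the
ranking of the two needlet systems is reversed. Theorem \ref{th:const} shows
that, for fixed $B$, tuning $p$ and the base scale gives asymptotically
\[
(1.768\ldots)\,\frac{(B^2-1)^3}{B^4\log^2B}\,\frac{\sqrt{\log L}}{L^2}
\]
and no less. To recover the order $L^{-2}$ one must let $B$ tend to $1$, with
$n$ at least of order $\sqrt{\log L}$. As in \cite{DL}, the energies are exact
and refer to the full sky. Our bounds do not cover other functions of the
individual needlet coefficients, nor windows cut off at $L$, which define
band-limited needlets.

The closest earlier results are the limit theorems of \cite{DL,DLM1,DLM2},
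which concern particular estimators. Minimax bounds for the memory parameter
of a time series go back to \cite{GRS}, and local asymptotic normality for the
tail parameters of gridded Euclidean fields is established in \cite{SW}; in
both cases the whole sample is available. The bias which aliasing causes in
needlet spectral estimates is studied in \cite{Ali}. We know of no published
minimax bound for the experiment considered here.

Our lower bounds use a hardest one-dimensional subfamily, found by duality in
the spirit of \cite{Don}, and the van Trees argument \cite{GL}. A change of
the index below $L$ is hidden by a small, smooth change of the spectrum above
$L$. The two factors in \eqref{rate} then come from two inequalities for real
exponential sums, neither of which requires the exponents to be separated. The
upper bounds use log-regression across scales, a standard device (see for
instance \cite{MRT}), combined with divided differences.

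The paper is organized as follows. Section \ref{sec:model} describes the model
and the moments of the energies, and Section \ref{sec:lf} constructs the least
favourable spectra. Section \ref{sec:rate} establishes the minimax rates, while
Section \ref{sec:order} deals with the choice of $p$. The analytic lemmas are
proved in two appendices.

\section{Random fields and Mexican needlet energies}\label{sec:model}

Consider a centred isotropic Gaussian field on $\mathbb S^2$, with harmonic
coefficients $a_{lm}$ and angular power spectrum $\{C_l\}_{l\ge1}$. Put
$\widehat C_l=(2l+1)^{-1}\sum_m|a_{lm}|^2$. The variables
$\xi_l:=\widehat C_l/C_l$ are independent, and $\xi_l$ has the Gamma law with
shape and rate $k_l:=l+\frac12$ (see \cite{MP}). The Mexican needlet energy of
order $p$ at scale $s>0$ is
\[
\widehat\Lambda_p(s):=\sum_{l\ge1}f_p^2(l/s)(2l+1)\widehat C_l ,\qquad
f_p(x)=x^{2p}e^{-x^2}.
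\]
For $s=B^j$ this is the statistic $\widehat\Lambda_{j;p}$ of \cite{DL}.

Fix $A=[\alpha_1,\alpha_2]$, with $2<\alpha_1<\alpha_2$, and a number $D\ge3$.
Let $L$ be a large integer, and write
\[
\lambda:=\log L,\qquad Q:=\lambda^D,\qquad u_l:=l^2/L^2 .
\]

\begin{condition}[Finite resolution]\label{c:spec}
The sequence $\{C_l\}$ is positive and nonincreasing,
$\sum_l(2l+1)C_l<\infty$, and there are $G>0$ and $\alpha\in A$ such that
$C_l=Gl^{-\alpha}$ for $1\le l\le L$.
\end{condition}

\begin{condition}[Design]\label{c:design}
The order $p$ and the set of scales $\cS=\{s_1,\dots,s_N\}$ are
deterministic, may depend on $L$, and satisfy $\alpha_2/4<p\le Q$ and
$1\le N\le Q$.
\end{condition}

We call $t_i:=2L^2/s_i^2$ the \emph{exponents} of the design and
$n:=\max_{s>0}\#(\cS\cap[s,es))$ its \emph{density}. The main example is
\[
\cS_L(B,s_0):=\{s_0B^j:0\le j\le\log_BL\},\qquad 1\le s_0<B,
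\]
which has density $\lceil1/\log B\rceil$. The minimax risk is
\[
R_L(p,\cS):=\inf_{\widehat\alpha}\ \sup_{\{C_l\}}\ \E(\widehat\alpha-\alpha)^2 .
\]
Here $\widehat\alpha$ ranges over the measurable functions of
$(\widehat\Lambda_p(s))_{s\in\cS}$, and $\{C_l\}$ over the spectra satisfying
Condition \ref{c:spec}.

The letters $c,C$ denote positive constants depending only on $A$, $D$ and the
quantities declared fixed. All estimates are meant for large $L$, uniformly
over the designs satisfying Condition \ref{c:design}. We often use that every
power of $Q$ is $L^{o(1)}$.

For $\nu>\alpha_2/2$ let $b:=\nu+1-\alpha/2>1$ and
\[
Z_\nu(t):=\sum_{l\ge1}(2l+1)(tu_l)^\nu e^{-tu_l}\widehat C_l,\qquad
M_\nu(t):=GL^{2-\alpha}\Gamma(b)\,t^{\alpha/2-1}.
\]
Then $Z_{2p}(t_i)=4^p\widehat\Lambda_p(s_i)$. Put also
$\cI(y):=y-1-\log y$. The next lemma is a version of the covariance
computation in \cite[Section 2]{DL} which is uniform in the order and accounts
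for the multipoles above $L$.

\begin{lemma}\label{l:mom}
Assume Condition \ref{c:spec}, and let $\nu+1\le t,t'\le Q^2$. Then
$Z_\nu(t)/M_\nu(t)=1+\varepsilon(t)+\eta(t)$, where $\varepsilon(t)$ is
centred and, uniformly,
\begin{align}
\E\,\varepsilon(t)\varepsilon(t')&=(1+o(1))\,
\frac{\Gamma(b-\frac12)}{\sqrt\pi\,\Gamma(b)}\,\frac{\sqrt{tt'}}{L^2}\,
\cosh^{1-2b}\Big(\frac12\log\frac t{t'}\Big),\label{cov}\\
(\E\,\eta(t)^2)^{1/2}&\le\frac CL\sqrt{\frac tb}
+C\exp\Big\{-(\nu+1)\,\cI\Big(\frac t{\nu+1}\Big)\Big\}.\label{bias}
\end{align}
\end{lemma}

\begin{proof}
Let $g_t(u)=t^bu^{b-1}e^{-tu}/\Gamma(b)$. We first show that, whenever
$1<b\le t\le2Q^2$,
\begin{equation}\label{quad}
L^{-2}\sum_{l\ge1}(2l+1)g_t(u_l)=1+O\big(L^{-1}\sqrt{t/b}\big).
\end{equation}
Let $\Delta=\sqrt t/L$, and consider the probability density
$\psi(x)=2x^{2b-1}e^{-x^2}/\Gamma(b)$ on $(0,\infty)$. We have
$2lL^{-2}g_t(u_l)=\Delta\psi(l\Delta)$ and
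\[
\psi''(x)=\psi(x)\{(2b-1)(2b-2)x^{-2}-(8b-2)+4x^2\},
\]
so that $\int|\psi''|\le16b$. The trapezoidal rule gives
$\sum_l\Delta\psi(l\Delta)=1+O(b\Delta^2)$. By unimodality,
$L^{-2}\sum_lg_t(u_l)\le\Delta\,\Gamma(b-\frac12)/(2\Gamma(b))+\Delta^2$.
This proves \eqref{quad}.

With $\beta_l=C_l/(Gl^{-\alpha})$ we have
$Z_\nu(t)/M_\nu(t)=L^{-2}\sum_l(2l+1)g_t(u_l)\beta_l\xi_l$. Define
$\varepsilon(t)=L^{-2}\sum_l(2l+1)g_t(u_l)(\xi_l-1)$. Its covariance is
$2L^{-4}\sum_l(2l+1)g_t(u_l)g_{t'}(u_l)$. The product $g_tg_{t'}$ is a
multiple of a Gamma density with shape $2b-1$, and the duplication formula
gives
\begin{equation}\label{gg}
\int_0^\infty g_tg_{t'}\,du=\frac{\Gamma(b-\frac12)}{2\sqrt\pi\,\Gamma(b)}
\sqrt{tt'}\,\cosh^{1-2b}\Big(\frac12\log\frac t{t'}\Big).
\end{equation}
Hence \eqref{cov} follows from \eqref{quad}.

The term $\eta(t)$ is the error in \eqref{quad} plus
$L^{-2}\sum_{l>L}(2l+1)g_t(u_l)(\beta_l-1)\xi_l$. For $l>L$, monotonicity of
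the spectrum gives $|\beta_l-1|\le u_l^{\alpha/2}$. Moreover
$u^{\alpha/2}g_t(u)$ decreases on $[1,\infty)$. By Minkowski's inequality, the
last sum has $L^2$ norm at most
\[
C\int_1^\infty u^{\alpha/2}g_t(u)\,du
=C\,\frac{\Gamma(\nu+1)}{\Gamma(b)\,t^{\alpha/2}}
\int_t^\infty\frac{x^\nu e^{-x}}{\Gamma(\nu+1)}\,dx .
\]
Since $\Gamma(\nu+1)/\Gamma(b)\le(\nu+1)^{\alpha/2}\le t^{\alpha/2}$,
Chernoff's bound for the Gamma law yields \eqref{bias}.
\end{proof}

\section{A least favourable family of power spectra}\label{sec:lf}

In this Section we reduce the lower bounds to an extremal problem. Let
$\alpha_0$ be the midpoint of $A$ and $a:=2p-\alpha_0/2$, so that
$cp\le a\le2p$. The weight $f_p^2(l/s_i)\,l^{-\alpha_0}$ is a constant multiple
of $u_l^ae^{-t_iu_l}$. We are thus led to the space
\[
V:=\Big\{F(u)=u^aE(u):\ E(u)=\sum_{i=1}^Nc_ie^{-t_iu},\ c_i\in\mathbb R\Big\}.
\]
For an interval $J$, we write $\|F\|_J$ for the norm in $L^2(J,du)$.

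\begin{proposition}\label{p:red}
Assume Condition \ref{c:design}. Fix $\delta\in(0,\frac1{10}]$ and put
$w=1+2\delta$. Let $z\in[1/\lambda,1]$ and $m\ge1/Q$. Suppose that every
$F\in V$ with
\begin{equation}\label{adm}
\|F\|_{(8/L,\infty)}\le1,\qquad\|F\|_{(w,\infty)}\le L^{-1+2\delta}
\end{equation}
satisfies
\begin{equation}\label{mass}
\int_{L^{-1/2}}^{w}|F(u)|\,|\log(u/z)|\,du\le m .
\end{equation}
Then $R_L(p,\cS)\ge(8-o(1))\,L^{-2}m^{-2}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the perturbation above $L$.} Let
\begin{equation}\label{mu}
\mu:=L^{-2}\sum_{l>\sqrt L}(2l+1)\,\delta_{u_l},
\end{equation}
with inner product $\langle\cdot,\cdot\rangle_\mu$ and norm $\|\cdot\|_\mu$.
The mass of $u_l$ is $u_{l+1}-u_l$. For a function $f$, let $f^\sharp$ equal
$f(u_l)$ on $[u_l,u_{l+1})$ for $l>\sqrt L$, and $0$ elsewhere. Then
$\int f\,d\mu=\int f^\sharp du$.

Fix smooth functions $\chi,\varphi:\mathbb R\to[0,1]$. We require $\chi=1$ on
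$(-\infty,1]$ and $\chi=0$ on $[1+\delta,\infty)$, while $\varphi=1$ on
$[-\frac12,\frac12]$ and $\varphi=0$ outside $[-1,1]$. Define
\begin{equation}\label{bump}
h(u):=-\tfrac12\chi(u)\log(u/z),\qquad
\varphi_x(u):=\varphi\big(Q^3(u/x-1)\big).
\end{equation}
Let $\mathcal K$ be the convex hull of the functions
$\pm L^{1-\delta}\varphi_x$, $x\ge1+\delta$. We claim that every $F\in V$ with
$\|F\|_\mu=1$ satisfies
\begin{equation}\label{dual}
\langle F,h\rangle_\mu-\sup_{g\in\mathcal K}\langle F,g\rangle_\mu
\le(1+L^{-1/3})\,\frac m2+L^{-1/5}.
\end{equation}

The supremum is nonnegative. If it exceeds $\lambda^2$, the left side is
negative, because $\|h\|_\mu\le C\lambda$. Otherwise Lemmas \ref{l:samp} and
\ref{l:tail} show that $F/(1+L^{-1/3})$ satisfies \eqref{adm}. In
$\langle F,h\rangle_\mu=\int F^\sharp h^\sharp du$, the range $u\le L^{-1/2}$
contributes $O(\lambda L^{-1/4})$. On the remaining range,
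$|h^\sharp-h|\le C\lambda L^{-1/2}$, and Lemma \ref{l:samp} allows us to
replace $F^\sharp h^\sharp$ by $Fh$ at a cost $O(\lambda L^{-1/3})$. Now
\eqref{mass} gives \eqref{dual}.

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $V$. By the
separation theorem in $V$, the right side of \eqref{dual} bounds the distance
from $\Pi h$ to the symmetric convex set $\Pi\mathcal K$. Hence there is
$g\in\mathcal K$ with
\begin{equation}\label{proj}
\|\Pi(h+g)\|_\mu\le(1+o(1))\,m/2 .
\end{equation}

\emph{Step 2: the family.} For $|\theta|\le\theta_L:=L^{-1+\delta/2}$ let
\[
C_l(\theta):=l^{-\alpha_0}\gamma_\theta(u_l),\qquad
\gamma_\theta:=e^{\theta h}+\theta g .
\]
The function $g$ has compact support in $(1,\infty)$. Thus
$\gamma_\theta(u)=(u/z)^{-\theta/2}$ for $u\le1$. For each $r\ge0$ we also have
\begin{equation}\label{symbol}
\sup_{u\ge L^{-2}}\big|(u\partial_u)^r(\gamma_\theta-1)\big|
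=O\big(Q^{3r}L^{-\delta/2}\big).
\end{equation}
Therefore $C_l(\theta)$ decreases in $l$, and it satisfies Condition
\ref{c:spec} with $\alpha=\alpha_0+\theta$.

\emph{Step 3: a score for the energies.} Write $\gamma_l=\gamma_\theta(u_l)$
and $\dot\gamma_l=\partial_\theta\gamma_l$. Up to known factors, the
observations are
\[
Y_i=\sum_{l\ge1}k_l\,u_l^ae^{-t_iu_l}\gamma_l\,\xi_l,\qquad i=1,\dots,N .
\]
Choose $l^*$ so large that $h$ and $g$ vanish beyond $u_{l^*}$ and
$\|F1_{(0,u_{l^*}]}\|_\mu\ge(1-1/L)\|F\|_\mu$ on the finite-dimensional space
$V$. Let $\cL=\{l:\sqrt L<l\le l^*\}$. Give $\mathbb R^{\cL}$ the inner product
$\sum k_lx_lx_l'$, which is $L^2/2$ times that of $\mu$. Let $P$ be the
orthogonal projection onto the restrictions of the elements of $V$. We have
$\dot\gamma=h+g+h(e^{\theta h}-1)$, and the last term has $\mu$-norm
$O(\lambda^2\theta_L)$. So \eqref{proj} gives
\begin{equation}\label{Pg}
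\sum_{l\in\cL}k_l(P\dot\gamma)_l^2\le(1+o(1))\,L^2m^2/8 .
\end{equation}

Put $v_l=\dot\gamma_l\xi_l$ for $l\le\sqrt L$, and
$v_l=(P(\dot\gamma\xi))_l$ for $l\in\cL$. By the definition of $P$,
\[
\partial_\theta Y=\sum_{l\le l^*}\gamma_l^{-1}v_l\,\partial_{\xi_l}Y .
\]
The density of $\xi_l$ vanishes at $0$ and has logarithmic derivative
$-\rho_l$, where $\rho_l=k_l-(k_l-1)/\xi_l$. For
$\Phi\in C_c^\infty(\mathbb R^N)$, integration by parts in each $\xi_l$ yields
\begin{equation}\label{score}
\frac d{d\theta}\E\,\Phi(Y)=\E[\Phi(Y)S],\qquad
S:=\sum_{l\le l^*}\gamma_l^{-1}(\rho_lv_l-\partial_{\xi_l}v_l),
\end{equation}
and likewise $\E S=0$. We split $S=S_0+S_1+S_2$, where
\begin{gather*}
S_0=\sum_{l\le\sqrt L}\gamma_l^{-1}\dot\gamma_lk_l(\xi_l-1),\qquad
S_1=\sum_{l\in\cL}\gamma_l^{-1}\rho_l(P\dot\gamma)_l,\\
S_2=\sum_{l,l'\in\cL}\gamma_l^{-1}\widetilde P_{ll'}\dot\gamma_{l'}W_{ll'},
\qquad
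W_{ll'}=\sqrt{k_{l'}/k_l}\,\rho_l(\xi_{l'}-1)-1_{\{l=l'\}} .
\end{gather*}
Here $\widetilde P_{ll'}=\sqrt{k_l/k_{l'}}\,P_{ll'}$ is a symmetric projection
matrix, so $\sum\widetilde P_{ll'}^2\le N$.

By \eqref{symbol}, $\gamma_l=1+o(1)$ uniformly. Thus
$\E S_0^2\le C\lambda^2L$. For $l\in\cL$ the $\rho_l$ are independent and
centred, with variance $k_l^2/(k_l-2)$. Hence \eqref{Pg} gives
$\E S_1^2\le(1+o(1))L^2m^2/8$.

The variables $\sqrt{k_l}(\xi_l-1)$ and $1/\xi_l$, $l\in\cL$, have bounded
moments of each fixed order. The same is then true of
$\rho_l/\sqrt{k_l}=(k_l(\xi_l-1)+1)/(\sqrt{k_l}\,\xi_l)$. So the $W_{ll'}$ have
bounded variances. They are centred, and $W_{ll'}$ is uncorrelated with
$W_{jj'}$ unless $\{l,l'\}=\{j,j'\}$. It follows that
$\E S_2^2\le CN\max_{\cL}\dot\gamma_l^2\le CQL^{2-2\delta}$. As $m\ge1/Q$, we
obtain
\[
\sup_{|\theta|\le\theta_L}\E S^2\le(1+o(1))\,L^2m^2/8 .
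\]

\emph{Step 4: the Bayes risk.} Give $\theta$ the density
$\varpi(\theta)=\theta_L^{-1}\cos^2(\pi\theta/2\theta_L)$ on
$[-\theta_L,\theta_L]$. Its Fisher information is $\pi^2L^{2-\delta}$. By
\eqref{score} and integration by parts in $\theta$,
\[
\int\E\big[(\Phi(Y)-\theta)(S+\varpi'/\varpi)\big]\,\varpi\,d\theta=1 .
\]
The Cauchy--Schwarz inequality now gives
\[
\int\E(\Phi(Y)-\theta)^2\,\varpi\,d\theta
\ge\frac1{\sup_\theta\E S^2+\pi^2L^{2-\delta}}\ge\frac{8-o(1)}{L^2m^2}.
\]
Since $C_c^\infty(\mathbb R^N)$ is dense in $L^2$ of the marginal law of $Y$,
the bound holds for every estimator.
\end{proof}

\begin{remark}
The lower bounds do not depend on rough spectra. By \eqref{symbol},
$l^{\alpha_0}C_l(\theta)$ obeys the derivative bounds of the regularity
condition in \cite{DL}. Since $\theta_L\sqrt L\to0$, the spectrum
$C_l(\theta)$ stays within a factor $1+o(1)$ of its own power law
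$Gl^{-\alpha}$ for all $l\le e^{\sqrt L}$.

One may even require $C_l=Gl^{-\alpha}$ for all sufficiently large $l$, so
that $\alpha$ is also the index at infinity. To see this, multiply
$\gamma_\theta(u)$ by $(u/z)^{-\theta\{1-\chi(\log u/\log U)\}/2}$, which
preserves Condition \ref{c:spec}. For fixed $L$ and $U\to\infty$, the
resulting change in the law of $Y$ tends to zero in total variation, because
the first $N$ multipoles contribute an independent, absolutely continuous
summand. Estimators may be taken with values in $A$, so the bound on the Bayes
risk persists.
\end{remark}

\section{Minimax rates}\label{sec:rate}

We can now determine the order of the risk. Recall that $r_L(p,n)$ is defined
in \eqref{rate}.

\begin{theorem}\label{th:rate}
There are $c,C,L_0>0$, depending only on $A$ and $D$, such that the following
holds for $L\ge L_0$. Every design of density $n$ satisfying Condition
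\ref{c:design} has
\[
R_L(p,\cS)\ge c\,r_L(p,n).
\]
If moreover $\cS=\cS_L(B,s_0)$ with $1<B\le e$, then
$R_L(p,\cS)\le C\,r_L(p,n)$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
We apply Proposition \ref{p:red} with $\delta=\frac1{10}$, so that
$w=\frac65$. Let $\omega=\min(1,n/\sqrt a)$, which is of the order of
$(1+\sqrt p/n)^{-1}$. Let $F$ satisfy \eqref{adm}. Cover $[L^{-1/2},w]$ by
those blocks $[2^kz,2^{k+1}z]$, $k\in\mathbb Z$, which meet it. On block $k$
we have $|\log(u/z)|\le|k|+1$. By Lemma \ref{l:hankel}, the blocks with
$k\le0$ contribute to \eqref{mass} at most
\begin{equation}\label{low}
C\sum_{k\le0}(|k|+1)\sqrt{2^kz\omega}\le C\sqrt{z\omega}.
\end{equation}

Suppose first that $n+a\ge\lambda/250$. Take $z=1$, so that there are no other
blocks. We get $R_L\ge c/(L^2\omega)$. This is the claim, since
$\lambda/(n+p)$ is bounded in this case.

Suppose next that $n+a<\lambda/250$. By Lemma \ref{l:split} there is
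$\tau\in[\lambda/(4e),\lambda/4]$ with $\Theta(\tau)\ge e^{-5n}$. Put
$x=(n+a)/\tau$ and $z=20x$. Then $z\in[1/\lambda,1]$, and $z$ is of the order
of $(n+p)/\lambda$. Write $F=F_{<\tau}+F_{>\tau}$, according to the size of
the exponents. By \eqref{slow} and \eqref{adm},
\[
\|F_{<\tau}\|_{(0,w)}\le e^{5n+\tau w}L^{-0.8}\le L^{0.02+0.3-0.8}=L^{-0.48}.
\]
For $k\ge0$ put $r=20\cdot2^k$. By \eqref{fast},
\[
\|F_{>\tau}\|_{(2^kz,2^{k+1}z)}\le\exp\{5n+a\log(2r)-(n+a)(r-1)\}
\le e^{-(n+a)r/2},
\]
because $6+\log(2r)\le r/2$ for $r\ge20$. The blocks with $k>0$ therefore
contribute at most
\[
C\lambda L^{-0.48}+\sum_{k>0}(k+1)\sqrt{2^kz}\,e^{-10\cdot2^k(n+a)}
\le C\lambda L^{-0.48}+C\sqrt z\,e^{-a}\le C\sqrt{z\omega}.
\]
Together with \eqref{low}, this shows that $m=C\sqrt{z\omega}$ is admissible.
Hence $R_L\ge c/(L^2z\omega)\ge c\,r_L(p,n)$.
\end{proof}

\begin{proof}[Proof of the upper bound]
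Here $n=\lceil1/\log B\rceil$, so that $(n-1)\log B<1\le n\log B\le2$. We
first raise the order of the needlets by differencing. Let $\nu=2p+n-1$. The
function $\Psi(\tau)=\tau^{-2p}Z_{2p}(\tau)$ is observed at the exponents of
the design, and
$\Psi^{(n-1)}(\tau)=(-1)^{n-1}\tau^{-\nu}Z_\nu(\tau)$. By the
Hermite--Genocchi formula, the divided difference of $\Psi$ at
$\tau,B^2\tau,\dots,B^{2n-2}\tau$ is a known nonzero multiple of
\[
\overline Z(\tau)=\int Z_\nu(r\tau)\,\sigma(dr).
\]
Here $\sigma$ is a probability measure on $[1,e^2]$ which does not depend on
$\tau$. Put $T(\tau)=\sum_{k=0}^{n-1}\overline Z(B^{2k}\tau)$.

The exponents form a progression of ratio $B^2$ which starts below $2e^2$ and
ends above $2L^2/e^2$. Let $t$ be the smallest one with
$t\ge4(\nu+1+\lambda)$. Then $t\le C(n+p+\lambda)$, and the numbers $B^{2k}t$,
$0\le k\le3n$, are exponents not exceeding $Q^2$. Let $\widehat\alpha$ be the
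point of $A$ nearest to
\[
2+\frac{\log T(B^{2n}t)-\log T(t)}{n\log B}.
\]

Let $T_0(\tau)$ be defined like $T(\tau)$, with $M_\nu$ in place of $Z_\nu$,
and put $e(\tau)=T(\tau)/T_0(\tau)-1$. Since $T_0(\tau)$ is proportional to
$\tau^{\alpha/2-1}$, we have
\[
|\widehat\alpha-\alpha|\le C\big(|e(t)|+|e(B^{2n}t)|\big).
\]
Indeed, this follows from the mean value theorem if both errors are at most
$\frac12$ in modulus, and from the boundedness of $A$ otherwise.

Let $\tau\in\{t,B^{2n}t\}$. The error $e(\tau)$ is an average of
$(\varepsilon+\eta)(rB^{2k}\tau)$ over $k$ and $r$, with weights at most
$Cn^{-1}\sigma(dr)$. As $\cI(y)\ge y/4$ for $y\ge4$, the exponential in
\eqref{bias} is at most $1/L$. Lemma \ref{l:mom} and Minkowski's inequality in
$r$ give
\[
\E\,e(\tau)^2\le\frac{Ct}{nL^2\sqrt b}\sum_{k\in\mathbb Z}
\cosh^{1-2b}(k\log B)+\frac{Ct}{bL^2}
\le\frac{Ct}{bL^2}\Big(1+\frac{\sqrt b}n\Big),
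\]
since the sum is at most $1+Cn/\sqrt b$. Finally $b=2p+n-\alpha/2$ is of the
order of $n+p$. The last bound is therefore at most $C\,r_L(p,n)$.
\end{proof}

\begin{corollary}\label{cor}
Assume Condition \ref{c:design}.
\begin{enumerate}
\item For fixed $p$ and fixed $B\in(1,e]$, the risk $R_L(p,\cS_L(B,s_0))$ is of
exact order $L^{-2}\log L$.
\item If $R_L(p,\cS)=O(L^{-2})$, then $\liminf n/\sqrt{\log L}>0$. If in
addition $p$ is bounded, then $\liminf n/\log L>0$.
\item Geometric scales achieve $R_L=O(L^{-2})$ with $n\asymp\sqrt{\log L}$ and
$p\asymp\log L$, and also with $n\asymp\log L$ and $p$ fixed.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is immediate. For the others, note that $L^2r_L(p,n)$ is
bounded if and only if $p=O(n^2)$ and $\log L=O(n+p)$.
\end{proof}

\section{The choice of the order}\label{sec:order}

In this Section $B$ is fixed, as in the plug-in procedure of \cite{DL}, and we
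look for the best value of $p$. Put
\[
K(B):=\frac{(B^2-1)^3}{B^4\log^2B}.
\]
For $q>0$, let $y(q)>1$ solve $2q\,\cI(y)=1$. Let $y_*=3.512\ldots$ be the
root of $y-1=2\log y$ in $(1,\infty)$.

\begin{theorem}\label{th:const}
Fix $B>1$.
\begin{enumerate}
\item If $p/\log L\to q\in(0,\infty)$, then
\[
\frac{L^2}{\sqrt{\log L}}\ \inf_{1\le s_0<B}R_L(p,\cS_L(B,s_0))
\longrightarrow K(B)\,y(q)\sqrt{2q/\pi}.
\]
\item With the infimum taken over $\alpha_2/4<p\le Q$ and $1\le s_0<B$,
\[
\frac{L^2}{\sqrt{\log L}}\ \inf_{p,s_0}R_L(p,\cS_L(B,s_0))
\longrightarrow K(B)\,y_*\sqrt{\frac2{\pi(y_*-1)}}=(1.768\ldots)\,K(B).
\]
Every sequence $(p,s_0)$ which attains this limit satisfies
$p/\log L\to1/(y_*-1)=0.397\ldots$.
\end{enumerate}
The lower bounds hold for any set of at most $Q$ scales taken from
$\{s_0B^j:j\in\mathbb Z\}$.
\end{theorem}

\begin{proof}
With $\bar k=1/(B^2-1)$, the mean and variance of the geometric law give
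\begin{equation}\label{geo}
\sum_{k\ge0}B^{-2k}(k-\bar k)=0,\qquad
\sum_{k\ge0}B^{-2k}(k-\bar k)^2=\frac1{K(B)\log^2B}.
\end{equation}

\emph{Lower bound in (1).} Here $a\sim2q\lambda$. Fix $y\in(1,y(q))$. Then fix
$\delta\le\frac1{10}$ so small that $2q\,\cI(wy)<1-3\delta$, where
$w=1+2\delta$. Relabel the whole progression of exponents as $t_k=t_0B^{2k}$,
$k\in\mathbb Z$, with $t_0$ the smallest one exceeding $ya$. Let $F$ satisfy
\eqref{adm}, and write $F=\sum_kF_k$ with $F_k=c_ku^ae^{-t_ku}$. At most $Q$
terms are nonzero. The function $|F_k|$ peaks at $x_k=a/t_k$, and the cells
$U_k=[x_k/B,Bx_k)$ partition $(0,\infty)$. We take $z=x_0B^{-2\bar k}$, which
lies in $[c,1]$.

For $\tau=B^{\pm1}t_k$ we have
$\Theta(\tau)\ge\prod_{j\in\mathbb Z}\tanh(|j+\frac12|\log B)>0$. Apply
\eqref{split} to these two values of $\tau$. The two sums $E_{>\tau}$ differ by
$c_ke^{-t_ku}$, and so
\begin{equation}\label{coef}
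|F_k(x)|\le C\sqrt{t_k}\,\|F\|_{(x,\infty)},\qquad x>0 .
\end{equation}

We first show that each term is negligible outside its cell. Let $u\ge8B/L$.
If $u\ge Bx_k$, then $t_ku\ge Ba$ and
\[
|F_k(u)|\le e^{-t_ku\,\cI(B)/B}\,|F_k(u/B)| .
\]
If $u<x_k/B$, then $t_ku\le a$ and
$|F_k(u)|\le e^{-a\cI(1/B)}|F_k(Bu)|$. In both cases \eqref{coef} gives
$|F_k(u)|\le u^{-1/2}L^{-c}$. Let $\mathcal D$ be the set of $k$ for which
$U_k$ meets $[L^{-1/2},w]$. On the union of these cells, $F$ differs from
$\sum_{k\in\mathcal D}F_k1_{U_k}$ by a function of $L^2$ norm $O(L^{-c/2})$.
In particular,
\begin{equation}\label{bessel}
\sum_{k\in\mathcal D}\|F_k\|_{U_k}^2\le1+o(1).
\end{equation}

If $k<0$, then $w/x_k\le wy$. By \eqref{coef} at $x=w$ and \eqref{adm},
\[
\sup_{u\le w}|F_k(u)|\le e^{a\cI(wy)}|F_k(w)|\le C\sqrt\lambda\,L^{-\delta}.
\]
These terms contribute $O(L^{-\delta/2})$ to \eqref{mass}.

Now let $k\ge0$. The function $v\mapsto|F_k(x_kv)|$ is a multiple of the Gamma
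density with shape $a+1$ and rate $a$. This density does not depend on $k$ and
concentrates at $1$. Using \eqref{gg}, we get, uniformly in $k$,
\[
\int_0^\infty|F_k(u)|\,|\log(u/z)|\,du\le(1+o(1))
\big(2|k-\bar k|\log B+o(1)\big)
\Big(\frac{2\sqrt{\pi a}}{t_k}\Big)^{1/2}\|F_k\|_{U_k}.
\]
Sum over the $k\ge0$ in $\mathcal D$. By the Cauchy--Schwarz inequality,
\eqref{bessel}, \eqref{geo} and $t_0>ya$, the bound \eqref{mass} holds with
\[
m^2=(1+o(1))\,\frac{8\sqrt\pi}{K(B)\,y\sqrt a}.
\]
Proposition \ref{p:red} yields
$L^2R_L\ge(1-o(1))K(B)\,y\sqrt{2q\lambda/\pi}$, uniformly in $s_0$. It remains
to let $y\uparrow y(q)$.

\emph{Upper bound in (1).} Fix $y>y(q)$ and an integer $J\ge1$. Let $\nu=2p$
and $t=y(\nu+1)$. Choose $s_0$ so that $t$ is an exponent of the design. Let
$\bar k_J$ be the mean of $0,\dots,J$ under weights proportional to $B^{-2k}$,
and put
\[
\Sigma_J=\sum_{k=0}^JB^{-2k}(k-\bar k_J)^2,\qquad
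d_k=B^{-2k}(k-\bar k_J)/\Sigma_J .
\]
Then $\sum d_k=0$, $\sum kd_k=1$ and $\sum B^{2k}d_k^2=1/\Sigma_J$. Let
$\widehat\alpha$ be the point of $A$ nearest to
\begin{equation}\label{est}
2+\frac1{\log B}\sum_{k=0}^Jd_k\log Z_{2p}(B^{2k}t).
\end{equation}
With $e_k=(\varepsilon+\eta)(B^{2k}t)$, Taylor's formula and the boundedness
of $A$ give
\[
|\widehat\alpha-\alpha|\le\frac1{\log B}\Big|\sum_kd_ke_k\Big|+C\sum_ke_k^2 .
\]
Each $e_k$ is an $L^2$ limit of polynomials of degree two in Gaussian
variables, so $\E e_k^4\le C(\E e_k^2)^2$. Since $2q\,\cI(y)>1$, the bound
\eqref{bias} is $O(1/L)$. By \eqref{cov}, the variables
$\varepsilon(B^{2k}t)$ are asymptotically uncorrelated, with variances
$(1+o(1))B^{2k}t/(L^2\sqrt{\pi b})$. Hence, uniformly under Condition
\ref{c:spec},
\[
\E(\widehat\alpha-\alpha)^2\le(1+o(1))\,
\frac{y\sqrt{2q\lambda/\pi}}{L^2\,\Sigma_J\log^2B}.
\]
Let $J\to\infty$ and $y\downarrow y(q)$, and use \eqref{geo}.

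\emph{Proof of (2).} Consider a sequence of designs with
$R_L=O(\sqrt\lambda/L^2)$; by (1), such sequences exist. The density is at most
$\lceil1/\log B\rceil$, so Theorem \ref{th:rate} gives
$\sqrt p+\lambda/\sqrt p=O(\sqrt\lambda)$. Thus $p/\lambda$ stays in a compact
subset of $(0,\infty)$, and (1) applies along subsequences. In terms of
$y=y(q)$, the limit in (1) is $K(B)\,y/\sqrt{\pi\cI(y)}$. This function tends
to infinity at both ends of $(1,\infty)$. Its only critical point solves
$2\cI(y)=y-1$, that is, $y=y_*$. The corresponding value of $q$ is
$1/(y_*-1)$.
\end{proof}

Table 1 summarizes Corollary \ref{cor} and Theorem \ref{th:const}. For
comparison, the standard needlet estimator of \cite{DLM2} has asymptotic
variance of order $L^{-2}$ under Condition \ref{c:spec}, with $B$ fixed.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Order $p$ & $\log B$ & Order of $L^2R_L$\\ \hline
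fixed & fixed & $\log L$\\
$\asymp\log L$ & fixed & $\sqrt{\log L}$\\
fixed & $\asymp1/\log L$ & $1$\\
$\asymp\log L$ & $\asymp1/\sqrt{\log L}$ & $1$\\ \hline
\end{tabular}

\smallskip
Table 1: Minimax risk of the designs $\cS_L(B,s_0)$, $1<B\le e$.
\end{center}

The optimal tuning does not depend on $\alpha$, so no pilot estimate is needed.
For fixed $B$, the constant in Theorem \ref{th:const}(2) is approached as
closely as desired in two steps:
\begin{itemize}
\item Take $p=\log L/(y_*-1)$, and choose the finest scale so that its window
peaks at a fixed fraction of $L$ just below $1/\sqrt{y_*}=0.533\ldots$.
\item Compute the regression \eqref{est} over that scale and a large fixed
number of coarser ones.
\end{itemize}

\appendix

\section{Auxiliary results: exponential sums}

Let $F=u^aE\in V$, and let $\tau>0$ be different from all the exponents. We
write $E_{>\tau}$ and $E_{<\tau}$ for the sums of the terms of $E$ with
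$t_i>\tau$ and $t_i<\tau$, and similarly for $F$. Put
\[
\Theta(\tau):=\prod_{i=1}^N\Big|\frac{\tau-t_i}{\tau+t_i}\Big| .
\]
The use of Blaschke products in the next lemma is classical in the theory of
exponential sums; see \cite{Sch}.

\begin{lemma}\label{l:split}
For every real $x$,
\begin{equation}\label{split}
\int_x^\infty E_{>\tau}^2\,e^{2\tau(u-x)}du
+\int_{-\infty}^xE_{<\tau}^2\,e^{2\tau(u-x)}du
\le\Theta(\tau)^{-2}\int_x^\infty E^2du .
\end{equation}
Consequently,
\begin{align}
\|F_{>\tau}\|_{(X,2X)}&\le\Theta(\tau)^{-1}(2X/x)^ae^{-\tau(X-x)}
\|F\|_{(x,\infty)},&&0<x\le X,\label{fast}\\
\|F_{<\tau}\|_{(0,X)}&\le\Theta(\tau)^{-1}(X/x)^ae^{\tau x}
\|F\|_{(x,\infty)},&&0<X\le x.\label{slow}
\end{align}
Moreover, every interval $[\tau_0,e\tau_0]$ with $\tau_0>0$ contains a point
$\tau$ such that $\Theta(\tau)\ge e^{-5n}$.
\end{lemma}

\begin{proof}
By translation it is enough to prove \eqref{split} for $x=0$. Let
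\[
\mathcal E(\zeta)=\sum_i\frac{c_i}{t_i-\zeta},\qquad
\mathcal B(\zeta)=\prod_i\frac{\zeta-t_i}{\zeta+t_i}.
\]
The function $v\mapsto\mathcal E(\tau+\mathrm iv)$ is the Fourier transform of
$e^{\tau u}(E_{>\tau}1_{u>0}-E_{<\tau}1_{u<0})$, and
$v\mapsto\mathcal E(\mathrm iv)$ is that of $E1_{u>0}$. The rational function
$\mathcal B\mathcal E$ vanishes at infinity and has no poles in the closed
right half-plane. It thus belongs to the Hardy space $H^2$, and its $L^2$ norm
on $\operatorname{Re}\zeta=\tau$ is at most its norm on the imaginary axis. On
that axis $|\mathcal B|=1$, while
$|\mathcal B(\tau+\mathrm iv)|\ge\Theta(\tau)$ factor by factor. Plancherel's
theorem gives \eqref{split}. The bounds \eqref{fast} and \eqref{slow} follow
because $\|E\|_{(x,\infty)}\le x^{-a}\|F\|_{(x,\infty)}$.

Finally, $-\log\Theta(\tau)=\sum_i\kappa(\log\tau-\log t_i)$, where
$\kappa(v)=\log\coth(|v|/2)$ has integral $\pi^2/2$ over $\mathbb R$. Any
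interval of length one contains at most $n$ of the points $\log t_i$. So the
average of $-\log\Theta(\tau)$, as $\log\tau$ runs over such an interval, is at
most $n\pi^2/2<5n$.
\end{proof}

The second lemma rests on Kronecker's observation that exponential sums
generate Hankel kernels of finite rank.

\begin{lemma}\label{l:hankel}
If $F\in V$, $X>0$ and $\|F\|_{(X/2,\infty)}\le1$, then
\[
\int_X^{2X}|F|\,du\le C\sqrt{X\min(1,n/\sqrt a)} .
\]
\end{lemma}

\begin{proof}
For $n\ge\sqrt a$ this is the Cauchy--Schwarz inequality, so let $n<\sqrt a$.
By Lemma \ref{l:split} we can choose
\[
\tau_1\in\Big[\frac a{24eX},\frac a{24X}\Big],\qquad
\tau_2\in\Big[\frac{6a}X,\frac{6ea}X\Big],
\]
with $\Theta(\tau_1),\Theta(\tau_2)\ge e^{-5n}$. Use \eqref{fast} with
$x=X/2$, and \eqref{slow} on $(0,2X)$ with $x=8X$. We find
\[
\|F_{>\tau_2}\|_{(X,2X)}\le e^{5n}4^ae^{-3a},\qquad
\|F_{<\tau_1}\|_{(X,2X)}\le e^{5n}4^{-a}e^{a/3}.
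\]
Both bounds are at most $e^{5\sqrt a-a}\le Ca^{-1/4}$. These two parts
therefore satisfy the required estimate.

The remaining part $F_0=u^aE_0$ has $\|F_0\|_{(X,2X)}\le C$. It has at most
$4n$ terms, since $\tau_2/\tau_1\le144e^2<e^8$. On $[X,2X]^2$ consider the
symmetric kernel
\[
H(u,v)=(uv)^{a/2}E_0\Big(\frac{u+v}2\Big).
\]
It is continuous and has rank at most $4n$, and $H(u,u)=F_0(u)$. By its
eigenfunction expansion, $\int_X^{2X}|F_0|$ is at most the sum of the moduli of
its eigenvalues. This sum is at most $\sqrt{4n}\,(\iint H^2)^{1/2}$. Now
\[
H(u,v)^2=F_0\Big(\frac{u+v}2\Big)^2\Big(1-\frac{(u-v)^2}{(u+v)^2}\Big)^a
\le F_0\Big(\frac{u+v}2\Big)^2e^{-a(u-v)^2/(16X^2)} .
\]
Hence $\iint H^2\le CX/\sqrt a$, as required.
\end{proof}

\section{Auxiliary results: sums over multipoles}

Here we compare the measure $\mu$ of \eqref{mu} with Lebesgue measure on the
space $V$. We use the Bernstein inequality of Borwein and Erd\'elyi \cite{BE}:
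a real linear combination $E$ of $N$ real exponentials satisfies
$|E'(x)|\le(2N/r)\sup_{|u-x|\le r}|E(u)|$ for all $x\in\mathbb R$ and $r>0$.
Let $I_x=[x(1-1/Q),x(1+1/Q)]$. Since $a\le2Q$, the ratio $u^a/x^a$ is bounded
above and below on $I_x$. Therefore
\begin{equation}\label{bern}
x|F'(x)|\le CQ^2\sup_{I_x}|F|,\qquad F\in V,\ x>0 .
\end{equation}
For $l>\sqrt L$ we have $u_{l+1}-u_l\le3L^{-1/2}u_l$. So every interval
$J\subset[2/L,x]$ satisfies
\begin{equation}\label{disc}
\big|\mu(J)-|J|\big|\le6xL^{-1/2}.
\end{equation}
In the next proof, the recurrence argument is of the kind used in \cite{CP},
and the counting of level sets follows an idea of \cite{FY}.

\begin{lemma}\label{l:samp}
If $F\in V$ and $\|F\|_\mu=1$, then
$\|F-F^\sharp\|_{(8/L,\infty)}\le L^{-1/3}$, and $|F|\le CQ^4$ on $[1,2]$.
\end{lemma}

\begin{proof}
For $\Delta>0$ write
$\prod_i(\zeta-e^{-t_i\Delta})=\sum_{j=0}^N\omega_j\zeta^j$. Then
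$\sum_j\omega_jE(u+j\Delta)=0$ for all $u$. Dividing by the coefficient of
largest modulus, we get
\begin{equation}\label{rec}
|E(x)|\le\sum_{0<|j|\le N}|E(x+j\Delta)| .
\end{equation}

Let $x\ge4/L$ and $\beta=8N^2Qx^{-1}\int_{I_x}|E|\,d\mu$. We have $\beta>0$,
because $E$ has fewer than $N$ real zeros and $I_x$ contains more than $N$
atoms. Each of the functions $E\pm\beta$ has at most $N$ real zeros. So
$O=\{u\in I_x:|E(u)|>\beta\}$ is a union of at most $2N+1$ intervals. By
Markov's inequality and \eqref{disc},
\[
|O|\le\frac x{8N^2Q}+CNxL^{-1/2}\le\frac x{4N^2Q}.
\]
The steps $\Delta\in(0,x/(NQ))$ for which some point $x+j\Delta$ in
\eqref{rec} lies in $O$ have measure at most $2N|O|\le x/(2NQ)$. Any other step
in that range gives $|E(x)|\le2N\beta$. Thus
\begin{equation}\label{point}
|F(x)|\le CQ^4x^{-1}\int_{I_x}|F|\,d\mu,\qquad x\ge4/L,
\end{equation}
which implies the second claim.

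For $u\ge8/L$, the bounds \eqref{bern} and \eqref{point} and the
Cauchy--Schwarz inequality give
\[
|F(u)-F^\sharp(u)|^2\le\frac{CQ^{12}}{L\,u}\int_{[u/2,2u]}F^2d\mu .
\]
Integrating in $u$, we obtain $CQ^{12}/L\le L^{-2/3}$.
\end{proof}

\begin{lemma}\label{l:tail}
Fix $\delta\in(0,\frac1{10}]$, put $w=1+2\delta$, and let $\varphi_x$ be as in
\eqref{bump}. Let $F\in V$ satisfy $\|F\|_\mu=1$ and
$|\langle F,\varphi_x\rangle_\mu|\le\lambda^2L^{-1+\delta}$ for all
$x\ge1+\delta$. Then $\|F\|_{(w,\infty)}\le L^{-1+2\delta}$.
\end{lemma}

\begin{proof}
Let $\Omega(v)=\max_{u\ge v}u|F(u)|$. It is enough to show that
$\Omega(w)\le L^{-1+2\delta}$. Suppose not. Then Lemma \ref{l:samp} gives
\[
\Omega(1+\delta)\le\max\{CQ^4,\Omega(w)\}\le L\,\Omega(w).
\]
Divide $[1+\delta,w]$ into $\lceil2\lambda\rceil$ equal pieces. Since
$2^{2\lambda}>L$, one of them, say $[v',v]$, has $\Omega(v')\le2\Omega(v)$.
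Choose $x\ge v$ with $x|F(x)|=\Omega(v)$.

Let $u$ lie in the support of $\varphi_x$. As $1/Q=o(v-v')$, we have
$I_u\subset[v',\infty)$, and so $\sup_{I_u}|F|\le3|F(x)|$. By \eqref{bern},
$|F'(u)|\le CQ^2|F(x)|/x$. It follows that $F(u)/F(x)\ge1-C/Q\ge\frac12$ on the
support of $\varphi_x$. Using \eqref{disc}, we obtain
\[
|\langle F,\varphi_x\rangle_\mu|\ge\tfrac14Q^{-3}x|F(x)|
>\tfrac14Q^{-3}L^{-1+2\delta},
\]
which contradicts the hypothesis for large $L$.
\end{proof}

\end{document}
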